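\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\facts}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\imdp}{\mathbb{M}}
\newcommand{\estim}{\widehat{M}}
\newcommand{\hells}{D^{2}_{H}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{exam}{Example}

\title{Horizon-Free Regret Bounds for Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of learning a \emph{stationary} robust Markov decision process depends on the horizon $H$. In this problem each state-action pair has an unknown convex set of transition distributions. The sets are the same at every timestep, but nature may choose from them adaptively. For ordinary MDPs with total reward at most 1, stationarity gives regret of order $\sqrt{T}$ over $T$ episodes, however long the horizon. We show that robust MDPs also admit horizon-free regret, and that the optimal exponent of $T$ is $3/4$. With $S$ states and $A$ actions, our algorithm has regret $\tilde{\mathcal{O}}(\sqrt{S^{3}A}\,T^{3/4})$, where $H$ enters only through $\log\log H$. Conversely, with two actions and polylogarithmically many states, every algorithm has regret at least $\min(H,T^{1/4})^{1-o(1)}\sqrt{T}$. In particular, the exponent of $H$ in the $\tilde{\mathcal{O}}(H\sqrt{S^{3}AT})$ bound of Appel and Kosoy \cite{AK} is optimal, even for stationary models.
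\end{abstract}

\section{Introduction}

A robust Markov decision process (RMDP) describes an environment only partially. It gives a convex set of possible transition distributions, and nature may use any of them. Appel and Kosoy \cite{AK} showed that an agent can learn to obtain the maximin value of an unknown RMDP with regret $\tilde{\mathcal{O}}(H\sqrt{S^{3}AT})$, when values are bounded by 1. Their RMDPs have a separate convex set for each timestep. Each set is then only evaluated on one value function, so it can be replaced by a halfspace.

We ask what is gained when the same sets are used at every timestep.

\begin{exam}
A robot crosses a crowded hall and is rewarded if it arrives on time. The constraints on how people move do not depend on the robot's deadline, although their actual movements vary in complicated ways. Running the controller at a higher frequency increases $H$ without changing the total reward. We would like this not to slow down learning.
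\end{exam}

In an ordinary stationary MDP, samples from all timesteps can be pooled to estimate a single kernel. There are two obstacles to doing this in an RMDP.
\begin{itemize}
\item Each convex set is evaluated on $H$ different value functions, and a different face of the set may matter for each of them.
\item Only the \emph{constraints} on nature are stationary. Its choices may depend on the timestep and on earlier episodes, so a pooled average need not describe its behavior at any time.
\end{itemize}

Three lines of earlier work bear on the question.

The first is horizon-free learning of ordinary MDPs, which began with a question of Jiang and Agarwal \cite{JA}. The dependence on $H$ was reduced to logarithmic \cite{WDYK,ZJD21} and then removed \cite{LWY,ZJD22}. Zhou, Zhang, Fazel and Du \cite{Zhou} obtain regret $\tilde{\mathcal{O}}(\sqrt{SAT}+S^{8}A^{3})$. All of these results assume that the data comes from one fixed kernel. If the kernel depends on the timestep, a factor of $\sqrt{H}$ is unavoidable \cite{Dom}.

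The second is learning in Markov games where the opponent's actions are hidden, a setting which contains RMDPs. The $T^{2/3}$ rate of \cite{Tian} was refined in \cite{Liu26a}, and improved to $\sqrt{T}$ in \cite{AK} for RMDPs and in \cite{Liu26b} for games with simultaneous moves. These bounds are all polynomial in $H$. The lower bound cited for comparison in \cite{Liu26b} is the one inherited from ordinary MDPs.

The third is robust reinforcement learning with uncertainty sets centered on a nominal MDP (see e.g.\ \cite{Dong}). There the training data comes from the nominal MDP, so the second obstacle does not arise.

Our answer is that stationarity lets us replace $H$ by $\min(H,T^{1/4})$ in the bound of \cite{AK}, and essentially no better. Polynomial dependence on the horizon can therefore be removed, but the price is a rate of $T^{3/4}$ instead of $\sqrt{T}$. To our knowledge, this is the first horizon-free regret bound for RMDPs with an adaptive nature, and the first proof that such a bound cannot have the classical rate.

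The upper bound uses a feature of the framework of \cite{AK} which has no classical counterpart: many different models can be true at once. We treat each Bellman inequality as a separate model and estimate all of them with one prediction market. By stationarity, an inequality derived for one timestep also holds at the others, and averaging over time shifts removes the factor of $H$.

The lower bound uses nature's freedom to be more generous than its constraints require. Nature makes bad choices look good for a while, and so forces the agent to search the same choices many times.

\subsection{Notation and Setting}

We follow the notation of \cite{AK}. $\Delta X$ is the set of distributions on $X$, and $\Box X$ is the set of nonempty closed convex subsets of $\Delta X$. For distributions on a finite set, $\hells(P,\mu):=\frac12\sum_{o}(\sqrt{P(o)}-\sqrt{\mu(o)})^{2}$, and $\hells(P\to\Psi):=\min_{\mu\in\Psi}\hells(P,\mu)$. We write $v_{+}:=\max(v,0)$. The letter $C$ denotes absolute constants, and $\tilde{\mathcal{O}}$ hides logarithmic factors.

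A \emph{stationary RMDP} is a function $\imdp:\states\times\acts\to\Box([0,1]\times\states)$, where $|\states|=S$ and $|\acts|=A$. There are $T$ episodes, each of which starts in a state $s_{1}$ and lasts $H$ steps. On step $h$ the agent picks $a_{h}$, the environment picks a distribution in $\imdp(s_{h},a_{h})$, and the reward and next state $(r_{h},s_{h+1})$ are drawn from it. Both choices may depend on everything that has happened so far. We write $\theta\models\imdp$ for such an environment. The agent knows $\states,\acts,H,T$, and observes only its own trajectories.

The maximin value with $n$ steps \emph{remaining} is given by $V^{*}_{0}=0$ and
\begin{equation}\label{bellman}
V^{*}_{n}(s)=\max_{a\in\acts}\ \min_{\mu\in\imdp(s,a)}\E_{(r,s')\sim\mu}\left[r+V^{*}_{n-1}(s')\right].
\end{equation}
The RMDP is \emph{1-bounded} if $V^{*}_{n}(s)\le1$ for all $s$ and all $n\le H$. This is the normalization of \cite{AK}, and it holds whenever every trajectory has total reward at most 1. The minimax regret is
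\[
\textbf{REG}(S,A,H,T):=\inf_{\text{algorithm}}\ \sup_{\imdp,\ \theta\models\imdp}\left(T\cdot V^{*}_{H}(s_{1})-\E\left[\sum_{t=1}^{T}\sum_{h=1}^{H}r_{t,h}\right]\right),
\]
where $\imdp$ ranges over 1-bounded stationary RMDPs. All proofs are in the appendices.

\section{Estimating One Inequality at a Time}

Fix $\eps\in(0,\frac12]$ and let $q:=\frac{1}{1+\eps}$. We treat each episode as one round of robust decision making, with the following decisions, observations and models.

\subsection{Countdown Policies}

Having more time never hurts in a stationary RMDP. We want our estimated values to have the same property, even though nature's predicted behavior depends on time. For this reason we let the agent pretend that it has less time than it really does.

\begin{defi}[Countdown Policy]
A countdown policy $\pi$ maps each $(k,s)\in\{1,\dots,H\}\times\states$ to a pair $(n,a)$ with $1\le n\le k$ and $a\in\acts$. It keeps a counter, initially $H$. In state $s$ with counter $k\ge1$, it computes $(n,a)=\pi(k,s)$, plays $a$, and sets the counter to $n-1$. The label of this step is $(n,s,a)$. Once the counter is 0, it plays a fixed action and its steps have no label.
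\end{defi}

The decision set is the finite set $\Pi$ of countdown policies. The agent replaces each reward $r$ by a random bit with mean $r$, so observations lie in the finite set $\obs:=(\{0,1\}\times\states)^{H}$. A policy and an observation together determine all actions and labels. The utility of an observation is $U(o):=\min(1,\eps\sum_{h}r_{h})$.

\subsection{Facts}

Let $i_{0}$ be the least integer with $q^{i_{0}}\le\frac{1}{HT}$, and let $\Gamma:=\{0\}\cup\{\pm q^{i}:0\le i\le i_{0}\}$.

\begin{defi}[Fact]
A fact is a triple $f=(s,a,w)\in\facts:=\states\times\acts\times\Gamma^{\states}$. A distribution over $(r,s')$ obeys $f$ if $\E[r+w(s')]\ge0$. The fact is true if every member of $\imdp(s,a)$ obeys it.
\end{defi}

Each fact defines a model $M_{f}:\Pi\to\Box\obs$. The set $M_{f}(\pi)$ consists of the distributions under which, whenever $\pi$ plays $a$ in $s$, the conditional distribution of the next reward and state obeys $f$. These are linear constraints, and they can be satisfied by always giving reward 1.

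The Bellman equation supplies $HS$ true facts. Let $f_{n,s}:=(s,a,w)$, where $a$ attains the maximum in \eqref{bellman} and $w(s')$ is $V^{*}_{n-1}(s')-V^{*}_{n}(s)$ rounded up to $\Gamma$.

We run the Robust Universal Estimator (RUE) of \cite{AK} on the class $\{M_{f}\}_{f\in\facts}$, with $U$ as its reward function. Before episode $t$ it outputs an estimate $\estim_{t}:\Pi\to\Delta\obs$. The agent then draws its policy from some $p_{t}\in\Delta\Pi$ and observes $o_{t}$.

\begin{prop}\label{est}
For $T\ge3$, every $\theta\models\imdp$ and every true fact $f$,
\begin{align*}
\E\sum_{t=1}^{T}\E_{\pi\sim p_{t}}\left[\hells(\estim_{t}(\pi)\to M_{f}(\pi))\right]&\le1+\ln(2|\facts|),\\
\E\sum_{t=1}^{T}\left(\E_{\pi\sim p_{t},\,o\sim\estim_{t}(\pi)}[U(o)]-U(o_{t})\right)&\le C\sqrt{T}.
\end{align*}
\end{prop}

Each true fact has its own error budget, of size $\tilde{\mathcal{O}}(S)$. We never pay for describing all the true facts together.

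\section{Planning Against the Estimate}

\subsection{Balanced Plans}

Fix an estimate $\estim:\Pi\to\Delta\obs$. A \emph{table} $Q$ assigns a number in $[0,1]$ to each label. Its values are $V_{0}:=0$ and
\[
V_{n}(s):=\max_{n'\le n,\ a\in\acts}Q(n',s,a),
\]
which are nondecreasing in $n$. A countdown policy is \emph{greedy} if $\pi(k,s)$ attains the maximum defining $V_{k}(s)$, for all $k,s$.

Consider a step $h$ with label $x_{h}=(n_{h},s_{h},a_{h})$. Its \emph{drop} and \emph{gain} are
\[
d_{h}:=\left(Q(x_{h})-V_{n_{h}-1}(s_{h+1})\right)_{+},\qquad g_{h}:=r_{h}+\left(V_{n_{h}-1}(s_{h+1})-Q(x_{h})\right)_{+}.
\]
The usual Bellman residual is $d_{h}-g_{h}$. We use a slightly discounted residual $y_h$, and a weight $\omega_h$:
\[
y_{h}:=q^{4}d_{h}-g_{h},\qquad\omega_{h}:=\prod_{k<h}\left(1-\eps(d_{k}+r_{k})\right).
\]
Sums involving these quantities run over the labelled steps. By telescoping,
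\begin{equation}\label{weights}
\eps\sum_{h}\omega_{h}(d_{h}+r_{h})\le1.
\end{equation}
The estimate need not be Markov, and the weights keep rare, wildly fluctuating trajectories from dominating the plan. The \emph{excess} of a label $x$ is
\[
e_{x}(p,Q):=\E_{\pi\sim p,\,o\sim\estim(\pi)}\left[\sum_{h}\omega_{h}y_{h}\one_{x_{h}=x}\right].
\]

\begin{defi}[Balanced Plan]
A pair $(p,Q)$ is a balanced plan for $\estim$ if $p$ is supported on greedy policies for $Q$, and every label has $e_{x}(p,Q)\le\eps/H$, with equality whenever $Q(x)<1$.
\end{defi}

Every label receives the same total bonus $\eps/H$. A rarely visited label therefore has a large bonus per visit, which is what drives exploration.

\begin{prop}\label{exist}
Every estimate has a balanced plan.
\end{prop}

\begin{prop}\label{value}
Every balanced plan satisfies
\[
V_{H}(s_{1})\le\frac1\eps\,\E_{\pi\sim p,\,o\sim\estim(\pi)}[U(o)]+12\eps SA.
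\]
\end{prop}

Proposition \ref{exist} is a fixed point argument, in the spirit of Lemma 14 of \cite{AK}. The main step in Proposition \ref{value} is that the expected weighted sum of drops is at most $2S$. For this we adapt the potential function that \cite{Zhou} use to bound the total deviation of a stationary MDP.

\subsection{Time Shifts}

It remains to compare $V_{H}(s_{1})$ with $V^{*}_{H}(s_{1})$. Let $\psi(v):=v/q$ for $v\ge0$ and $\psi(v):=qv$ for $v<0$. This increasing function accounts for the rounding to $\Gamma$.

\begin{defi}[Refutation]
A fact $f=(s,a,w)$ refutes the label $x=(n,s,a)$ in the table $Q$ if $Q(x)<1$ and $w(s')\le\psi\left(V_{n-1}(s')-Q(x)\right)$ for all $s'$. The number of labels refuted by $f$ is denoted $R(f)$.
\end{defi}

Informally, $f$ refutes $x$ if it guarantees the value $Q(x)$ with no need for a bonus. In that case the estimate must be violating $f$.

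\begin{prop}\label{refute}
For every balanced plan and every fact $f$,
\[
R(f)\le\frac{20H}{\eps^{2}}\,\E_{\pi\sim p}\left[\hells(\estim(\pi)\to M_{f}(\pi))\right].
\]
\end{prop}

\begin{prop}\label{shift}
Let $\imdp$ be stationary and 1-bounded, and let $\lambda_{n}:=\|V^{*}_{n}-V^{*}_{n-1}\|_{\infty}$. Then $\sum_{n=1}^{H}\lambda_{n}\le S$, and for every table and every $\eta\in(0,1]$,
\[
V^{*}_{H}(s_{1})-V_{H}(s_{1})\le\eta S+\frac1T+\frac{1}{\eta H}\sum_{n=1}^{H}\sum_{s\in\states}\lambda_{n}R(f_{n,s}).
\]
\end{prop}

Proposition \ref{shift} is where stationarity is used. We may compare $V^{*}_{n}$ with $V_{n+j}$ for any shift $j<\eta H$, at a cost of $\eta S$. If the table underestimates the true value, then it has refuted labels for \emph{every} such shift. Averaging over shifts gives the factor $\frac{1}{\eta H}$, which cancels the $H$ in Proposition \ref{refute}.

\section{Regret Bounds}

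\subsection{Upper Bound}

\begin{algorithm}[h]
\caption{Balanced Planning}
\textbf{Parameters:} $\states,\acts,H,T,\eps$\;
\For{$1\le t\le T$}{
Get $\estim_{t}$ from RUE on the class $\{M_{f}\}_{f\in\facts}$\;
Find a balanced plan $(p_{t},Q_{t})$ for $\estim_{t}$\;
Play $\pi_{t}\sim p_{t}$, round the rewards, and pass $(\pi_{t},o_{t})$ to RUE\;
}
\end{algorithm}

\begin{theo}\label{upper}
For all $S,A,H,T$, with $\Lambda:=\ln\left(3SAT\ln(3H)\right)$,
\[
\textbf{REG}(S,A,H,T)\le C\sqrt{S^{3}A}\ \Lambda^{1/4}\,T^{3/4}.
\]
\end{theo}

Ignoring $S$, $A$ and logarithms, the algorithm pays $\eps T$ for its bonuses and $\eps^{-3}$ for its estimation errors. Like the algorithm of \cite{AK}, it is not computationally efficient. Unlike theirs, it uses policies which carry a counter.

\subsection{Lower Bound}

\begin{theo}\label{lower}
Let $G:=\min(H,T^{1/4})$. If $G\ge C$, $S\ge C\ln^{2}G$ and $A\ge2$, then
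\[
\textbf{REG}(S,A,H,T)\ge G^{\,1-C/\ln\ln G}\sqrt{T}.
\]
This holds even for RMDPs in which every trajectory has total reward at most 1.
\end{theo}

To see the idea, consider an agent who picks one of $m$ doors. Nature works through $m$ phases. In later phases it pays a larger advance before the choice and a correspondingly smaller prize after it. In each phase, one unknown door is guaranteed to pay the current prize. The doors of earlier phases are closed. The doors of later phases have lower guarantees, so nature can make them look just as good, and close them after the agent has invested in them. The agent tries about $m$ doors per phase, and $m^{2}$ in total.

Now place the same game behind each door, to depth $L$, with a two-armed bandit of gap $\gamma$ at the bottom. The $m^{L}$ different prize levels must fit in $[0,1]$, so $\gamma$ can be about $m^{-L}$. The agent faces about $m^{2L}$ independent bandit problems, each lasting $\gamma^{-2}$ episodes. It therefore loses about $\gamma$ per episode for $\gamma^{-4}$ episodes.

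This tree has far too many nodes to be a state space, so we represent its nodes by intervals of time. Choosing an arm by waiting is a device from \cite{Dom}, where the kernel depends on the timestep. To keep our RMDP stationary, we let nature claim any timestep it likes, and build a small clock which compensates the agent in proportion to the error in the claim. The clock repeatedly folds an interval in half, as in \cite{BN,Tel}.

Combining both theorems with the bound of \cite{AK} gives the whole tradeoff between $H$ and $T$.

\begin{coro}\label{trade}
Under the conditions of Theorem \ref{lower},
\[
G^{\,1-C/\ln\ln G}\sqrt{T}\ \le\ \textbf{REG}(S,A,H,T)\ \le\ \tilde{\mathcal{O}}\left(G\sqrt{S^{3}AT}\right).
\]
For $\beta\in[\frac12,\frac34]$, a regret bound of the form $\mathrm{poly}(S,A,\ln(3HT))\cdot H^{\alpha}T^{\beta}$ is attainable for all $S,A,H,T$ if and only if $\alpha\ge3-4\beta$.
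\end{coro}

We do not determine the best dependence on $S$ and $A$, or whether the $\log\log H$ in Theorem \ref{upper} is needed. Theorem \ref{lower} uses a slowly growing number of states, so the exponent for a fixed $S$ also remains open.

\appendix

\section{Hellinger Distance Lemmas}

\begin{lemm}\label{onestep}
Let $P,\mu$ be distributions on a finite set, and let $d,g\ge0$ be functions with $d+g\le2$. If $\E_{\mu}[g]\ge q^{2}\E_{\mu}[d]$, then $\eps\,\E_{P}[q^{4}d-g]\le4\hells(P,\mu)$.
\end{lemm}

For real $a,b$ we have $a^{2}\le(1+\eps)b^{2}+(1+\frac1\eps)(a-b)^{2}$, which rearranges to $qa^{2}-b^{2}\le\frac1\eps(a-b)^{2}$. So both $qP-\mu$ and $q\mu-P$ are pointwise at most $\frac1\eps(\sqrt{P}-\sqrt{\mu})^{2}$. Adding the nonnegative quantity $q\,\E_{\mu}[g-q^{2}d]$, we get
\[
\E_{P}[q^{4}d-g]\le\sum\left(q^{3}d\,(qP-\mu)+g\,(q\mu-P)\right)\le\frac2\eps\sum(\sqrt{P}-\sqrt{\mu})^{2}=\frac4\eps\hells(P,\mu).\quad\blacksquare
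\]

\begin{lemm}\label{chain}
Let $P,\mu$ be distributions on sequences $(o_{1},\dots,o_{H})$ from a finite set. Let $P_{h},\mu_{h}$ be any versions of their conditional distributions of $o_{h}$ given $o_{<h}$, and let $\delta_{h}:=\hells(P_{h},\mu_{h})$. Let $\xi_{h}\ge0$ be functions of $o_{\le h}$ with $\sum_{h}\xi_{h}\le1$. If $z_{h}$ are functions of $o_{<h}$ with
\[
z_{h}\le\min\left(4\delta_{h},\ \E_{P}[\xi_{h}\mid o_{<h}]\right),
\]
then $\E_{P}\sum_{h}z_{h}\le20\hells(P,\mu)$.
\end{lemm}

All expectations are under $P$. Let $D:=\min(1,\sum_{h}\delta_{h})$ and $W_{h}:=\prod_{k\le h}\sqrt{\mu_{k}(o_{k})/P_{k}(o_{k})}$. Then $\E[W_{h}\mid o_{<h}]=W_{h-1}(1-\delta_{h})$, so $W$ is a supermartingale. Since $\delta_{h}$ is determined by $o_{<h}$,
\[
\hells(P,\mu)=1-\E[W_{H}]=\sum_{h}\E[W_{h-1}\delta_{h}]\ge\sum_{h}\E[W_{H}\delta_{h}]\ge\E[W_{H}D].
\]
We also have $\E[(1-W_{H})^{2}]\le2\hells(P,\mu)$. Because $D\in[0,1]$, we have $D(1-2W_{H})\le(1-W_{H})^{2}$. Taking expectations gives $\E[D]\le4\hells(P,\mu)$.

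Let $\tau$ be the first $h$ with $\delta_{1}+\dots+\delta_{h}\ge1$, or $H+1$ if there is none. Then $\sum_{h<\tau}z_{h}\le4D$. The event $\tau\le h$ is determined by $o_{<h}$, so
\[
\E\sum_{h\ge\tau}z_{h}\le\E\sum_{h\ge\tau}\xi_{h}\le\mathbb{P}(\tau\le H)\le\E[D].
\]
Therefore $\E\sum_{h}z_{h}\le5\E[D]\le20\hells(P,\mu)$. $\blacksquare$

\section{Estimation and Planning Propositions}

\paragraph{Proof of Proposition \ref{est}.}
We use Theorem 2 of \cite{AK}, which says the following. Take a finite observation set, a finite class $\mathcal{H}$ of models, a reward function $U$ with values in $[0,1]$, and $T\ge3$. Let $\theta_{t}(\pi)$ be the distribution of $o_{t}$ given the earlier decisions and observations and the decision $\pi$. Suppose $M\in\mathcal{H}$ always satisfies $\theta_{t}(\pi)\in M(\pi)$. Then for any choice of the $p_{t}$ and any $\delta\in(0,1)$, each of
\begin{align*}
\sum_{t}\E_{\pi\sim p_{t}}\left[\hells(\estim_{t}(\pi)\to M(\pi))\right]&\le\ln(2|\mathcal{H}|/\delta),\\
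\sum_{t}\E_{\pi\sim p_{t}}\left[\E_{\estim_{t}(\pi)}[U]-\E_{\theta_{t}(\pi)}[U]\right]&\le C\sqrt{T\ln(2/\delta)}
\end{align*}
holds for RUE with probability at least $1-\delta$.\footnote{We give the uniform and pessimistic bettors of RUE prior weight $1/4$ each. This only affects $C$.}

In our setting, suppose $\pi$ plays $a$ in $s$. Given everything the estimator has seen and the current rounded trajectory, the next rounded reward and state are drawn from a mixture of rounded members of $\imdp(s,a)$. Rounding and mixing preserve the inequality $\E[r+w(s')]\ge0$. So $\theta_{t}(\pi)\in M_{f}(\pi)$ for every true fact $f$. RUE does not depend on $\delta$, so we can integrate the two tail bounds to get the result. $\blacksquare$

\paragraph{Proof of Proposition \ref{exist}.}
Map $(p,Q)$ to the set of all $(p',Q')$ where $p'$ is supported on greedy policies for $Q$, and $Q'(x)$ is $Q(x)+\eps/H-e_{x}(p,Q)$ clipped to $[0,1]$. The domain is compact and convex, and the images are nonempty and convex. The graph is closed, because $e_{x}$ is continuous and each policy is greedy for a closed set of tables. Kakutani's theorem gives a fixed point.

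At the fixed point, $Q(x)<1$ implies $e_{x}\ge\eps/H$, and $Q(x)>0$ implies $e_{x}\le\eps/H$. We cannot have $Q(x)=0$, since then all drops at $x$ would vanish and $e_{x}\le0$. So the plan is balanced. $\blacksquare$

\paragraph{Proof of Proposition \ref{value}.}
Expectations are over $\pi\sim p$ and $o\sim\estim(\pi)$. The counter reaches 0 within $H$ steps. Let $\ell$ be the last labelled step, and put $X_{h}:=Q(x_{h})$ for $h\le\ell$, and $X_{\ell+1}:=0$, $n_{\ell+1}:=0$. Since $\pi$ is greedy,
\[
X_{1}=V_{H}(s_{1}),\qquad X_{h}=V_{n_{h}}(s_{h}),\qquad X_{h+1}=V_{n_{h}-1}(s_{h+1}).
\]
It follows that
\begin{equation}\label{step}
X_{h}-X_{h+1}=y_{h}+(1-q^{4})d_{h}+r_{h}\ge y_{h}.
\end{equation}

We first bound the drops. Define $\Phi_{n}(v):=\sum_{s}(V_{n}(s)-v)_{+}$, which lies in $[0,S]$ for $v\ge0$. For a label $x=(n,s,a)$, let $k_{x}$ be the number of states $s'$ with $V_{n}(s')>Q(x)$. In the difference $\Phi_{n_{h}}(X_{h+1})-\Phi_{n_{h}}(X_{h})$, the state $s_{h}$ contributes exactly $d_{h}$. Each of the $k_{x_{h}}$ states of higher value contributes at least $X_{h}-X_{h+1}$, and the others contribute at least 0. By \eqref{step},
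\begin{equation}\label{potential}
d_{h}+k_{x_{h}}y_{h}\le\Phi_{n_{h}}(X_{h+1})-\Phi_{n_{h}}(X_{h}).
\end{equation}
Writing $Y_{h}:=\Phi_{n_{h}}(X_{h})$, the right side is at most
\[
(Y_{h+1}-Y_{h})+\sum_{s}\left(V_{n_{h}}(s)-V_{n_{h+1}}(s)\right).
\]
The weights decrease from $\omega_{1}=1$ and $Y_{h}\in[0,S]$, so summation by parts gives $\sum_{h}\omega_{h}(Y_{h+1}-Y_{h})\le S$. The second terms are nonnegative and telescope to at most $S$. Multiplying \eqref{potential} by $\omega_{h}$, summing, and taking expectations, we get
\[
\E\sum_{h}\omega_{h}d_{h}+\sum_{x}k_{x}e_{x}\le2S.
\]
If $k_{x}>0$ then $Q(x)<1$, and so $e_{x}>0$. Therefore $\E\sum_{h}\omega_{h}d_{h}\le2S$.

Now sum by parts again, and use \eqref{step}, $X_{h+1}\le1$ and $1-q^{4}\le4\eps$:
\begin{align*}
X_{1}&=\sum_{h}\omega_{h}(X_{h}-X_{h+1})+\sum_{h}(\omega_{h}-\omega_{h+1})X_{h+1}\\
&\le\sum_{h}\omega_{h}y_{h}+5\eps\sum_{h}\omega_{h}d_{h}+(1+\eps)\sum_{h}\omega_{h}r_{h}.
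\end{align*}
The first sum has expectation $\sum_{x}e_{x}\le\eps SA$. By \eqref{weights} and $\omega_{h}\le1$, we have $\eps\sum_{h}\omega_{h}r_{h}\le U(o)$. So
\[
V_{H}(s_{1})-11\eps SA\le(1+\eps)\,\E[U]/\eps.
\]
The left side is at most 1, so dividing it by $1+\eps$ decreases it by at most $\eps$. $\blacksquare$

\paragraph{Proof of Proposition \ref{refute}.}
Let $f=(s,a,w)$. Fix $\pi$, let $P:=\estim(\pi)$, and let $\mu$ be a closest point to $P$ in $M_{f}(\pi)$. On prefixes of $\mu$-probability zero, take the conditional distribution $\mu_{h}$ to give reward 1. Then $\mu_{h}$ obeys $f$ at every prefix where $\pi$ plays $a$ in $s$. For labelled steps define
\[
\xi_{h}:=\eps\omega_{h}d_{h},\qquad z_{h}:=\eps\omega_{h}\one_{f\text{ refutes }x_{h}}\,\E_{P}[y_{h}\mid o_{<h}],
\]
and let both be 0 on other steps. Note that $x_{h}$ and $\omega_{h}$ are determined by $o_{<h}$.

If $f$ refutes $x_{h}$, then every outcome of step $h$ has $r_{h}+w(s_{h+1})\le g_{h}/q-qd_{h}$. Hence $\E_{\mu_{h}}[g_{h}]\ge q^{2}\E_{\mu_{h}}[d_{h}]$, and Lemma \ref{onestep} gives $z_{h}\le4\hells(P_{h},\mu_{h})$. If $f$ does not refute $x_{h}$, this inequality is trivial. Since $y_{h}\le d_{h}$, we also have $z_{h}\le\E_{P}[\xi_{h}\mid o_{<h}]$, and $\sum_{h}\xi_{h}\le1$ by \eqref{weights}. Lemma \ref{chain} gives
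\[
\E_{P}\sum_{h}z_{h}\le20\hells(\estim(\pi)\to M_{f}(\pi)).
\]
Average over $\pi\sim p$. The left side becomes $\eps$ times the sum of $e_{x}$ over refuted labels. These have $Q(x)<1$, so the left side equals $\eps^{2}R(f)/H$. $\blacksquare$

\paragraph{Proof of Proposition \ref{shift}.}
The operator in \eqref{bellman} is the same for every $n$. It is monotone, and nonexpansive in the supremum norm. Since $V^{*}_{1}\ge V^{*}_{0}$, the sequence $V^{*}_{n}$ is nondecreasing and $\lambda_{n}$ is nonincreasing. So $\sum_{n}\lambda_{n}\le\sum_{s}V^{*}_{H}(s)\le S$. The last $j$ terms of this sum are the smallest, which gives\footnote{A similar comparison of horizons is proved for ordinary MDPs in \cite{Zhou}.}
\begin{equation}\label{trunc}
V^{*}_{H}(s_{1})-V^{*}_{H-j}(s_{1})\le jS/H.
\end{equation}

Let $\kappa:=q^{i_{0}}\le\frac{1}{HT}$. Rounding $v\in[-1,1]$ up to $\Gamma$ gives at most $\psi(v+\kappa)$. Indeed, the result is at most $\psi(v)$ if $|v|\ge\kappa$, it is $\kappa$ if $0<v<\kappa$, and it is 0 if $-\kappa<v\le0$.

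Fix an integer $j$ with $0\le j<\eta H$. For $0\le n\le H-j$, define
\[
Z_{n}:=\max_{s}\left(V^{*}_{n}(s)-V_{n+j}(s)\right)_{+}.
\]
We have $Z_{0}=0$. Because $V_{n}$ is nondecreasing in $n$, we always have $Z_{n}\le Z_{n-1}+\lambda_{n}$.

Suppose that $Z_{n}>Z_{n-1}+\kappa$, and let $s$ attain $Z_{n}$. Write $f_{n,s}=(s,a,w)$ and $x:=(n+j,s,a)$. Then $Q(x)\le V_{n+j}(s)<V^{*}_{n}(s)\le1$. For every $s'$,
\begin{align*}
V^{*}_{n-1}(s')-V^{*}_{n}(s)+\kappa&\le V_{n+j-1}(s')+Z_{n-1}-V_{n+j}(s)-Z_{n}+\kappa\\
&\le V_{n+j-1}(s')-Q(x).
\end{align*}
Applying $\psi$ to both sides shows that $f_{n,s}$ refutes $x$. Thus, in all cases,
\[
Z_{n}-Z_{n-1}\le\kappa+\lambda_{n}\sum_{s,a}\one_{f_{n,s}\text{ refutes }(n+j,s,a)}.
\]
Summing over $n$ and using \eqref{trunc}, we get
\[
V^{*}_{H}(s_{1})-V_{H}(s_{1})\le\eta S+Z_{H-j}\le\eta S+\frac1T+\sum_{n=1}^{H-j}\lambda_{n}\sum_{s,a}\one_{f_{n,s}\text{ refutes }(n+j,s,a)}.
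\]
Finally, average over the $\lceil\eta H\rceil$ choices of $j$. For fixed $n,s$, different choices of $j,a$ give different labels, so the indicators add up to at most $R(f_{n,s})$. $\blacksquare$

\section{Upper Bound}

\paragraph{Proof of Theorem \ref{upper}.}
Set $\eps:=\left(\frac{S^{2}\Lambda}{A^{2}T}\right)^{1/4}$ and $\eta:=\eps A$. The claimed bound is $C\eps SAT$. Regret never exceeds $T$, so we may assume $\eta\le\frac12$. Then $\eps\le\frac12$ and $T\ge16$.

Run Algorithm 1, and let $V^{t}$ be the values of $Q_{t}$. Rounding preserves expected rewards, and the sum of the rounded rewards in episode $t$ is at least $U(o_{t})/\eps$. By Propositions \ref{est} and \ref{value}, the expected total reward is at least
\[
\E\sum_{t}V^{t}_{H}(s_{1})-12\eps SAT-C\sqrt{T}/\eps.
\]
The facts $f_{n,s}$ are true and do not depend on $t$. By Propositions \ref{shift}, \ref{refute} and \ref{est}, in that order,
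\[
\E\sum_{t}\left(V^{*}_{H}(s_{1})-V^{t}_{H}(s_{1})\right)\le\eta ST+1+\frac{20S^{2}}{\eta\eps^{2}}\left(1+\ln(2|\facts|)\right).
\]
We have $|\facts|=SA(2i_{0}+3)^{S}$, with $i_{0}\le1+2\ln(HT)/\eps$ and $1/\eps\le(A^{2}T)^{1/4}$. So $1+\ln(2|\facts|)\le CS\Lambda$, and the regret is at most
\[
13\eps SAT+1+\frac{CS^{3}\Lambda}{A\eps^{3}}+\frac{C\sqrt{T}}{\eps}.
\]
By the choice of $\eps$, each term is at most a constant times $\eps SAT$. $\blacksquare$

\section{Definitions for the Lower Bound}

Notation in the remaining appendices is independent of the upper bound. Fix integers $m\ge4$ and $L\ge1$, and write $[m]:=\{0,\dots,m-1\}$. Let $N:=2(2m)^{L}$ and $K:=\lceil\log_{2}(32N)\rceil$, and assume
\begin{equation}\label{params}
2^{m}\ge m^{2L},\qquad H\ge512K^{2}mN.
\end{equation}
Define
\[
\gamma:=\min\left(\frac{1}{256KmN},\frac{(m/4)^{L}}{15\sqrt{T}}\right),\quad\rho:=16KmN\gamma,\quad B:=2\left\lfloor\frac{H}{4N}\right\rfloor,\quad n_{0}:=\left\lfloor\frac{1}{100\gamma^{2}}\right\rfloor.
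\]
These satisfy
\begin{equation}\label{sizes}
\gamma m^{L}\le\rho\le\frac{1}{16},\qquad\frac{\rho K}{H}\le\frac{\gamma}{32},\qquad\frac H4\le NB\le\frac H2,\qquad n_{0}\left(\frac{m^{2}}{16}\right)^{L}\ge T.
\end{equation}
There are two actions, 0 and 1. Unless stated otherwise, every step pays a \emph{wage} of $\rho/H$ in addition to the rewards described below.

\paragraph{The clock.}
There are states $z_{k}^{+},z_{k}^{-}$ for $0\le k\le K$. The states $z_{0}^{+}$ and $z_{0}^{-}$ are absorbing, and pay $2\rho/H$ and 0 respectively instead of the wage. For $k\ge1$, the two actions in $z_{k}^{+}$ lead to $z_{k-1}^{+}$ and $z_{k-1}^{-}$. In $z_{k}^{-}$ the agent receives $2^{1-k}\rho$, and nature picks any distribution over $z_{k-1}^{+}$ and $z_{k-1}^{-}$.

For $x\in[0,1]$, let $w_{0}(x):=x$ and $w_{k}(x):=|w_{k-1}(x)|-2^{-k}$. Each $w_{k}$ is 1-Lipschitz, and $|w_{k}|\le2^{-k}$.

\paragraph{Exits.}
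For a step $h'\le H/2$ and $y\in[\frac18,\frac14]$, the \emph{exit} $(h',y)$ is the following distribution over the reward and next state. Let $\chi_{k}$ be the sign of $w_{k}(1-h'/H)$, taking the sign of zero to be $+$. Draw $k$ uniformly from $\{1,\dots,K\}$, pay $2^{1-k}\rho$, and move to $z_{k}^{+}$ or $z_{k-1}^{-\chi_{k-1}}$ with equal probability. Independently, pay a \emph{prize} of $\frac12$ with probability $2y$.

\paragraph{The tree.}
A \emph{node} of depth $\ell\le L$ is a string $u\in[m]^{\ell}$. Divide the first $NB$ steps into $N$ blocks of $B$ steps. Each node of depth $\ell$ has an interval $I(u)$ of $2(2m)^{L-\ell}$ blocks. The root has all $N$ blocks. We cut $I(u)$ into $2m$ equal pieces and give the second, fourth, sixth, \dots\ pieces to the children $u0,u1,u2,\dots$. The first block of $I(u)$ is the \emph{gate} of $u$. If two nodes first differ in coordinate $i$, their intervals are at least $m^{L-i}B$ steps apart.

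\paragraph{Hidden data.}
A \emph{copy} of a node $u\in[m]^{\ell}$ is a pair $(u,c)$ with $c\in[m]^{\ell}$. If $\ell<L$, the copy has a permutation $\sigma_{u,c}$ of $[m]$. If $\ell=L$, it has a bit $\sigma_{u,c}$. All of these are uniformly random and independent. Define strings $c^{*}(u)$ by letting $c^{*}$ of the root be empty, and letting $c^{*}(uj)$ be $c^{*}(u)$ followed by $\sigma_{u,c^{*}(u)}^{-1}(j)$. We also define
\[
b(c):=\gamma\sum_{i=1}^{\ell}c_{i}m^{L-i}.
\]

\paragraph{Ordinary moves.}
The remaining states are the initial state $s_{1}$, the states $s_{\ell,i}$ for $1\le\ell\le L$ and $i\in[m]$, and a state $s_{*}$. This makes $Lm+2K+4$ states in all. Nature \emph{announces} $i$ at depth $\ell$ by moving to $s_{\ell,i}$ and paying an \emph{advance} of $\gamma im^{L-\ell}$. The ordinary moves are as follows.
\begin{itemize}
\item In $s_{1}$, nature may make any announcement at depth 1.
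\item In $s_{\ell,i}$, action 0 (``wait'') leaves the state unchanged.
\item In $s_{\ell,i}$, action 1 (``go'') lets nature make any announcement at depth $\ell+1$, or leads to $s_{*}$ if $\ell=L$.
\end{itemize}

\paragraph{The reference policy.}
This policy knows the hidden data. It keeps a current node $v$, initially the root. In $s_{\ell,i}$, it waits until step number $B/2$ of the gate of the child $vj$, where $j=\sigma_{v,c^{*}(v)}(i)$. It then goes, and $vj$ becomes the current node. In $s_{*}$ it plays $\sigma_{v,c^{*}(v)}$, and in the clock it plays optimally.

A \emph{reference situation} is a tuple $(h,s,a,v)$ such that, after some sequence of ordinary moves, the reference policy plays $a$ in $s\ne s_{1}$ on step $h$ with current node $v$. In such a situation $h\in I(v)$. The advances paid so far total $b(c^{*}(v))+b_{s}$, where $b_{s}:=\gamma im^{L-\ell}$ if $s=s_{\ell,i}$, and $b_{s}:=0$ if $s=s_{*}$.

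\paragraph{The RMDP.}
For $s=s_{\ell,i}$ or $s=s_{*}$, the exit $(h',y)$ is \emph{allowed} at $(s,a)$ if every reference situation $(h,s,a,v)$ satisfies
\begin{equation}\label{allowed}
b(c^{*}(v))+b_{s}+y+\varphi(h,h')\ge\frac14.
\end{equation}
Here, with $x:=1-h/H$ and the signs $\chi_{k}$ determined by $h'$,
\[
\varphi(h,h'):=\frac{\rho}{2K}\sum_{k=0}^{K-1}\left(|w_{k}(x)|-\chi_{k}w_{k}(x)\right)\ge0.
\]
Outside the clock, $\imdp_{\sigma}(s,a)$ is the convex hull of the ordinary moves and allowed exits at $(s,a)$. It is a polytope, and it is nonempty at $s_{*}$ because $y=\frac14$ is always allowed. It does not depend on the current step, so $\imdp_{\sigma}$ is stationary.

On any trajectory, wages and absorbing states pay at most $2\rho$, advances at most $\rho$, the exit at most $\rho+\frac12$, and the states $z_{k}^{-}$ at most $2\rho$. So the total reward is at most 1.

\paragraph{The environment.}
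The environment $\theta_{\sigma}$ keeps the following records, which it updates between episodes. A copy of depth $L$ is \emph{spent} once it has been entered $n_{0}$ times. A copy $(u,c)$ of smaller depth has a \emph{phase} $i$, initially 0. In phase $i$, child $j$ is \emph{open} if $j\notin\{\sigma_{u,c}(0),\dots,\sigma_{u,c}(i-1)\}$ and the copy $(uj,ci)$ is not spent. When the copy $(uj,ci)$ with $j=\sigma_{u,c}(i)$ becomes spent, the phase increases by one. When the phase reaches $m$, the copy $(u,c)$ is spent.

An episode is \emph{live} if the copy of the root is not spent when it starts. In episodes which are not live, and in the clock, $\theta_{\sigma}$ picks minimizers in \eqref{bellman}. A live episode starts by entering the copy of the root, and proceeds as follows.
\begin{itemize}
\item On entering a copy $(u,c)$ of depth less than $L$, nature announces its phase $i$.
\item If the agent then goes during the gate of an open child $j$, the copy $(uj,ci)$ is entered.
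\item If the agent goes at any other time, or waits on the last step of the last child's gate, nature uses an exit. Otherwise waiting has its ordinary effect.
\item Entering a copy $(u,c)$ of depth $L$ leads to $s_{*}$, where nature uses an exit. The episode is a \emph{success} if the agent plays $\sigma_{u,c}$ there.
\end{itemize}
In each case, the exit used on step $h'$ in state $s$ and copy $(u,c)$ is $(h',y)$, where
\begin{equation}\label{prize}
y=\frac14-b(c)-b_{s}-\gamma\one_{\text{not a success}}.
\end{equation}
Since $b(c)+b_{s}+\gamma\le\gamma m^{L}$, we have $y\in[\frac18,\frac14]$. Also, $h'\in I(u)$.

\section{Lower Bound Lemmas}

\begin{lemm}\label{clock}
If the exit $(h',y)$ is used on step $h\le H/2$, then the maximin expected reward from steps $h,\dots,H$ is within $\gamma/32$ of
\[
\frac{(H-h+1)\rho}{H}+\rho+y+\varphi(h,h').
\]
Moreover $\varphi(h,h)=0$, and $\varphi(h,h')\ge\gamma m|h-h'|/B$ whenever $|h-h'|\ge B/2$.
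\end{lemm}

We claim that for $k\le n\le H$,
\[
V^{*}_{n}(z_{k}^{\pm})=\rho\left(\frac nH+1-2^{-k}\pm w_{k}\left(\frac{n-k}{H}\right)\right).
\]
This is clear for $k=0$. Suppose it holds for $k-1$. Taking a maximum in $z_{k}^{+}$ gives $\rho(\frac nH+1-2^{1-k}+|w_{k-1}|)$, and taking a minimum in $z_{k}^{-}$ gives $\rho(\frac nH+1-|w_{k-1}|)$, where $w_{k-1}$ is evaluated at $\frac{n-k}{H}$. Substituting $|w_{k-1}|=w_{k}+2^{-k}$ proves the claim.

After the exit, $H-h\ge K$ steps remain. With $x:=1-h/H$, its value is therefore
\[
\frac{(H-h+1)\rho}{H}+\rho+y+\frac{\rho}{2K}\sum_{k=1}^{K}\left(\left|w_{k-1}\left(x-\tfrac kH\right)\right|-\chi_{k-1}w_{k-1}\left(x-\tfrac{k-1}{H}\right)\right).
\]
Replacing every argument by $x$ changes this by at most $\rho K/H\le\gamma/32$, which proves the first statement.

Let $x':=1-h'/H$. Since $\chi_{k}w_{k}(x')=|w_{k}(x')|$, we have $\varphi(h,h)=0$, and also
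\begin{align*}
|w_{k}(x)-w_{k}(x')|&=\big|\chi_{k}w_{k}(x)-|w_{k}(x')|\big|\\
&\le\left(|w_{k}(x)|-\chi_{k}w_{k}(x)\right)+|w_{k+1}(x)-w_{k+1}(x')|.
\end{align*}
Summing over $k<K$ gives $\frac{2K}{\rho}\varphi(h,h')\ge|x-x'|-2^{1-K}$. If $|h-h'|\ge B/2$, then
\[
|x-x'|\ge\frac{|h-h'|}{4NB}\ge\frac{1}{8N}\ge2\cdot2^{1-K}.
\]
In that case $\varphi(h,h')\ge\frac{\rho}{4K}|x-x'|\ge\frac{\rho|h-h'|}{16KNB}=\frac{\gamma m|h-h'|}{B}$. $\blacksquare$

\begin{lemm}\label{consistent}
For all hidden data, $\theta_{\sigma}\models\imdp_{\sigma}$.
\end{lemm}

First, every copy $(u,c)$ which is entered has $c\le c^{*}(u)$ in lexicographic order. We prove this by induction on depth. Suppose $(uj,ci)$ is entered from $(u,c)$. If $c<c^{*}(u)$, then $ci<c^{*}(uj)$. If $c=c^{*}(u)$, then child $j$ being open implies $i\le\sigma_{u,c}^{-1}(j)$, so $ci\le c^{*}(uj)$. It follows that $b(c)\le b(c^{*}(u))$, with a difference of at least $\gamma$ unless $c=c^{*}(u)$.

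We must show that the exits used by $\theta_{\sigma}$ in live episodes are allowed. Consider one used on step $h'$, at $(s,a)$, in the copy $(u,c)$. Let $(h,s,a,v)$ be a reference situation. The nodes $u$ and $v$ have the same depth, since the depth is determined by $s$. By \eqref{prize}, condition \eqref{allowed} reads
\begin{equation}\label{need}
\varphi(h,h')\ge b(c)-b(c^{*}(v))+\gamma\one_{\text{not a success}}.
\end{equation}

Suppose $u\ne v$, and they first differ in coordinate $i$. Then $c^{*}(u)$ and $c^{*}(v)$ agree before coordinate $i$, so the right side of \eqref{need} is at most $b(c^{*}(u))-b(c^{*}(v))+\gamma\le\gamma m^{L-i+1}$. We have $|h-h'|\ge m^{L-i}B$, so Lemma \ref{clock} gives \eqref{need}.

Suppose $u=v$ and $c\ne c^{*}(u)$. Then the right side of \eqref{need} is at most 0.

Finally, suppose $u=v$ and $c=c^{*}(u)$. If $s=s_{*}$, then $a$ is the reference action $\sigma_{u,c}$, so the episode is a success and the right side is 0. If $s=s_{\ell,i}$, the right side is $\gamma$, and by Lemma \ref{clock} it suffices to show $|h-h'|\ge B/2$. If $a$ is ``go'', then $h$ is step $B/2$ of the gate of child $\sigma_{u,c}(i)$. That child is open throughout phase $i$, so $h'$ lies outside this gate. If $a$ is ``wait'', then $h$ precedes step $B/2$ of some child's gate, while $h'$ is the last step of the last child's gate. In both cases $|h-h'|\ge B/2$. $\blacksquare$

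\begin{lemm}\label{live}
For every algorithm, all $T$ episodes are live with probability at least $7/8$.
\end{lemm}

Call a copy $(u,c)$ of depth less than $L$ \emph{hasty} if it becomes spent while fewer than $m^{2}/16$ of the copies $(uj,ci)$ are spent.

Fix such a copy $(u,c)$. Condition on all hidden data other than $\sigma_{u,c}$, on the algorithm's randomness, and on independent random seeds used to sample the transitions. Each time a copy $(uj,ci)$ becomes spent, the environment checks whether $j=\sigma_{u,c}(i)$. The live episodes depend on $\sigma_{u,c}$ only through the answers to these checks, since the values $\sigma_{u,c}(0),\dots,\sigma_{u,c}(i-1)$ are given by the earlier positive answers. So if $(u,c)$ becomes spent, the sequence of answers determines $\sigma_{u,c}$.

If the copy is hasty, this sequence has length less than $m^{2}/16$, contains exactly $m$ positive answers, and ends with one. There are at most $(m^{2}/16)^{m}/m!$ such sequences, and $m!$ equally likely permutations. Using $m!\ge(m/e)^{m}$, the copy is hasty with probability at most $(e^{2}/16)^{m}\le2^{-m}$.

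There are $\sum_{\ell<L}m^{2\ell}\le m^{2L}/8$ copies of depth less than $L$. By \eqref{params}, with probability at least $7/8$ none of them is hasty. In that case, spending the root requires spending at least $(m^{2}/16)^{L}$ copies of depth $L$. This takes at least $n_{0}(m^{2}/16)^{L}\ge T$ episodes. $\blacksquare$

\begin{lemm}\label{success}
For every algorithm, the expected number of successes is at most $3T/4$.
\end{lemm}

Condition on all the permutations, and stop the history when the root is spent. The current copy is then determined by the observed history. For a copy $\iota$ of depth $L$, let $p_{\iota}(t)$ be the posterior probability that $\sigma_{\iota}=1$ after $t$ episodes. The bit $\sigma_{\iota}$ only affects the prizes paid in $\iota$. So the bits are independent under the posterior, and $p_{\iota}$ is a martingale which only changes in episodes that enter $\iota$.

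In such an episode, the two possible probabilities of a prize lie in $[\frac14,\frac12]$ and differ by $2\gamma$. If $p$ is the current posterior and $\nu$ is the predicted probability of a prize, then by Bayes' rule the change in $p_{\iota}$ has variance
\[
\frac{p^{2}(1-p)^{2}(2\gamma)^{2}}{\nu(1-\nu)}\le\frac{4\gamma^{2}}{3}.
\]
Each episode enters at most one copy of depth $L$. By orthogonality of martingale increments and Doob's $L^{2}$ inequality,
\[
\sum_{\iota}\E\left[\max_{t\le T}\left(p_{\iota}(t)-\tfrac12\right)^{2}\right]\le\frac{16\gamma^{2}T}{3}.
\]
Let $\zeta_{t}:=|p_{\iota}(t-1)-\frac12|$ if episode $t$ enters a copy $\iota$ of depth $L$, and $\zeta_{t}:=0$ otherwise. Each such copy is entered at most $n_{0}$ times, so $\E\sum_{t}\zeta_{t}^{2}\le16n_{0}\gamma^{2}T/3\le T/16$. By Cauchy--Schwarz, $\E\sum_{t}\zeta_{t}\le T/4$. Episode $t$ is a success with probability at most $\frac12+\E[\zeta_{t}]$, and the lemma follows. $\blacksquare$

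\section{Lower Bound Theorems}

\paragraph{Proof of Theorem \ref{lower}.}
We may view any environment consistent with $\imdp_{\sigma}$ as randomizing between ordinary moves and allowed exits. Against the reference policy, an exit is used by step $H/2$, in a reference situation. By \eqref{allowed} and Lemma \ref{clock},
\[
V^{*}_{H}(s_{1})\ge\frac14+2\rho-\frac{\gamma}{32}.
\]

Now fix any algorithm, and run it against $\theta_{\sigma}$, which is a valid environment by Lemma \ref{consistent}. An episode which is not live has expected reward at most $V^{*}_{H}(s_{1})$. In a live episode, the exit has $h'=h$. By \eqref{prize} and Lemma \ref{clock}, conditional on the history up to the action at which the exit is used, the episode has expected reward at most
\[
\frac14+2\rho+\frac{\gamma}{32}-\gamma\one_{\text{not a success}}.
\]
Averaging over the hidden data and using Lemmas \ref{live} and \ref{success}, the regret is at least
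\[
\gamma\left(\frac{7T}{8}-\frac{3T}{4}\right)-\frac{\gamma T}{16}=\frac{\gamma T}{16}.
\]
So some value of the hidden data gives regret at least
\begin{equation}\label{final}
\frac{1}{16}\min\left(\frac{T}{256KmN},\ \frac{(m/4)^{L}\sqrt{T}}{15}\right).
\end{equation}

It remains to choose the parameters. Let $m:=\lceil2\log_{2}G\rceil$, and let $L$ be the largest integer with $512K^{2}mN\le G$. For $G\ge C$ we have $m\ge4$ and $L\ge1$. Condition \eqref{params} holds, because $G\le H$ and $m^{2L}\le G^{2}\le2^{m}$. We have $K\le C\ln G$ and $L\le C\ln G/\ln\ln G$, so the construction uses at most $C\ln^{2}G$ states. Any additional states can be made unreachable, and additional actions can duplicate action 1.

Since $T\ge G^{4}$, the first term of the minimum in \eqref{final} is at least $T/G\ge G\sqrt{T}$. By the maximality of $L$, we have $N\ge G/(C\ln^{4}G)$. Therefore
\[
(m/4)^{L}=\frac{N}{2\cdot8^{L}}\ge G^{\,1-C/\ln\ln G}.
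\]
Increasing $C$ absorbs the numerical factors in \eqref{final}. $\blacksquare$

\paragraph{Proof of Corollary \ref{trade}.}
Corollary 3 of \cite{AK} gives an algorithm with regret $\tilde{\mathcal{O}}(H\sqrt{S^{3}AT})$ on all 1-bounded RMDPs, stationary or not. Use it when $H\le T^{1/4}$, and use Theorem \ref{upper} otherwise. This gives the upper bound for all $S,A,H,T$, and the lower bound is Theorem \ref{lower}.

For $\beta\in[\frac12,\frac34]$, the exponents $3-4\beta$ and $4\beta-2$ are nonnegative and sum to 1. So
\[
G\sqrt{T}\le H^{3-4\beta}\left(T^{1/4}\right)^{4\beta-2}\sqrt{T}=H^{3-4\beta}T^{\beta},
\]
and every $\alpha\ge3-4\beta$ is attainable. Conversely, take $T=H^{4}$, $A=2$ and $S=\lceil C\ln^{2}H\rceil$, and let $H\to\infty$. Theorem \ref{lower} gives regret $H^{3-o(1)}$, while the proposed bound is $H^{\alpha+4\beta+o(1)}$. Hence $\alpha\ge3-4\beta$. $\blacksquare$

\end{document}
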